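# The Cost of a Common Covariate Distribution in Causal Inference Using Propensity Scores

Claude

*Autonomous unpublished manuscript*

The joint distributions of covariates and each potential outcome have the same covariate marginal. Tan (2006) estimated them at the root-$n$ rate by imposing only finitely many of the constraints that express this fact. We find the cost of imposing all of them, for any estimator, when the propensity score is known. We assume strict overlap, binary outcomes with otherwise arbitrary regression functions bounded away from 0 and 1, and $d$ periodic covariates with a density bounded above and below. The risk is the worst-case mean absolute error in the expectation of one function of Hölder smoothness $s$. Weighting attains the exponent $1/2$ for all $s$ and $d$. Under a common marginal, the minimax exponent is $\min(1/2,s/d)$ if the covariate density is unknown, and

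$$\min\left\{\frac12,\ \frac sd+\frac{\sigma}{d+2s+2\sigma}\right\},\qquad \sigma=\min(s,2),$$

if it is known. The root-$n$ rate is thus lost above dimension $2s$ in the first case and above dimension $2\sqrt{s(s+\sigma)}$ in the second. The lower bounds hold in randomized experiments and cover posterior means under priors that depend on the propensity score. The second exponent is attained by placing almost all mass near rare close pairs of treated and untreated units.

KEY WORDS: Causal inference; Covariate balance; Matching; Minimax rate; Nonparametric likelihood; Propensity score.

## 1. INTRODUCTION

A causal comparison concerns one population under two treatments. Let $G_t$ be the joint distribution of the covariates $X$ and the potential outcome $Y_t$, $t=0,1$. Because the population is the same,

$$\int v(x)\,dG_0(x,y)=\int v(x)\,dG_1(x,y)\quad\text{for every bounded }v.\tag{1}$$

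We call estimates that satisfy (1) *compatible*. Regression imputation, completing the data by matching, and Bayesian analysis of the full model all produce compatible estimates. So does any method that outputs a distribution for $(X,Y_0,Y_1)$.

Tan (2006) took a different route. A likelihood maximized under all of (1) does not involve the propensity score. Robins and Ritov (1997) had shown that, with continuous covariates, estimators that ignore the propensity score are not uniformly consistent. Tan therefore imposed (1) for finitely many functions, including the propensity score itself. The resulting distributions estimate the expectation of any given bounded function at the root-$n$ rate, but they are incompatible.

This leaves open whether the difficulty lies with the likelihood or with the constraints. The Robins–Ritov theorem does not apply to a compatible estimator that uses the propensity score. For a prespecified mean, suitable Bayesian procedures of this kind are known to work (Ritov, Bickel, Gamst, and Kleijn 2014; Ray and van der Vaart 2020). Can one compatible pair of distributions be as accurate as Tan's incompatible pair?

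First, in Section 3 we show that it cannot when the covariate density is unknown and the test functions have smoothness $s<d/2$. For any $\eta>0$, about $n^{1+\eta}$ of the constraints already force a worst-case bias of order $n^{-s(1+\eta)/d}$. A bias of order $n^{-1/d}$ is familiar for nearest-neighbor matching (Abadie and Imbens 2006), but our bound applies to every estimator. It also limits approximate balance.

Second, in Section 4 we show that the rate changes when the covariate density is known. An estimator may then concentrate on places where a treated and an untreated unit nearly coincide. We determine the minimax exponent for all $s$ and $d$. The gain saturates at smoothness 2, because probability masses are nonnegative.

The closest conceptual precedent is the work of Bickel and Ritov (2003) on the limits of plugging one rate-optimal density estimate into many functionals. Here the estimate need not be close to the truth in any strong norm, and the only requirement is (1). Cho, Mukhin, Gan, and Malenica (2024) constructed one distribution that debiases many parameters under Donsker conditions. Our lower bounds matter where such conditions fail. Close pairs underlie the estimators of Robins, Li, Tchetgen, and van der Vaart (2008) and Gao and Han (2020). Hou and Li (2026) showed that the covariate design affects minimax rates for conditional effects, and Cytrynbaum (2026) gave lower bounds for balancing at the design stage. We know of no earlier lower bound for compatible estimators that may use the propensity score.

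The proofs draw on four existing ideas: polynomial methods for lower bounds (Lepski, Nemirovski, and Spokoiny 1999), quadratic test functions for positive operators (Korovkin 1960), lower bounds for randomized quadrature (Bakhvalov 1959), and split-sample control variates (Avramidis and Wilson 1993).

## 2. CAUSAL MODEL

*Data.* We observe $n$ iid copies of $(X,T,Y)$, where $Y=Y_T$, the variables $T,Y_0,Y_1$ are binary, and $T\perp(Y_0,Y_1)\mid X$. To avoid boundary effects, $X$ takes values in the torus $\mathbb R^d/\mathbb Z^d$. Fix $\delta\in(0,1/4]$. The propensity score $\pi(x)=P(T=1\mid X=x)$ is any known function with values in $[\delta,1-\delta]$, for example the constant $1/2$. Write $\pi_1=\pi$ and $\pi_0=1-\pi$.

*Models.* The density $p$ of $X$ takes values in $[\delta,1/\delta]$. The regression functions $m_t(x)=P(Y_t=1\mid X=x)$ take values in $[\delta,1-\delta]$. No smoothness is assumed for $\pi$, $p$, or $m_t$. Let $\mathcal P_p$ be the set of such laws with a given $p$, and let $\mathcal P$ be the union over $p$.

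*Test Functions.* For $s>0$, let $\ell$ be the largest integer strictly below $s$. Let $\mathcal C^s$ consist of the periodic functions whose derivatives of order at most $\ell$ are bounded by 1 and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant 1. Let $\mathcal C^0$ consist of all measurable functions bounded by 1. Define $\mathcal F_s$ as the set of $f(x,y)$ with $f(\cdot,0),f(\cdot,1)\in\mathcal C^s$. For example, $f(x,y)=yv(x)$ describes the outcome in a smoothly weighted subpopulation. We write $Gf=\int f\,dG$.

*Estimators and Risk.* An estimator $\hat G=(\hat G_0,\hat G_1)$ is a pair of probability measures. It may be randomized and may depend on everything known, but not on $f$. Its risk and bias over a model $\mathcal Q$ are

$$R(\hat G,\mathcal Q)=\sup_{P\in\mathcal Q,\,f\in\mathcal F_s,\,t}E|\hat G_tf-G_tf|,\qquad B(\hat G,\mathcal Q)=\sup_{P\in\mathcal Q,\,f\in\mathcal F_s,\,t}|E\hat G_tf-G_tf|.$$

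The supremum over $f$ is outside the expectation, so accuracy is required for only one function at a time. Let $R_n(\mathcal Q)$ be the infimum of the risk over compatible estimators.

*Weighting.* Define

$$\tilde G_tf=\frac1n\sum_{i=1}^n\frac{1\{T_i=t\}}{\pi_t(X_i)}f(X_i,Y_i).$$

Normalizing $\tilde G_t$ to a probability measure changes this value by at most $|\tilde G_t1-1|$ when $|f|\le1$. The normalized weighting estimator therefore has risk at most $2(\delta n)^{-1/2}$ for every $s\ge0$ and every $d$. Any slower rate below is caused by compatibility alone.

Throughout, $n$ is sufficiently large. The positive constants $c$ and $C$, and the required size of $n$, depend only on $d,s,\delta$ and on the fixed exponents named in each statement.

## 3. UNKNOWN COVARIATE DENSITY

### 3.1 Balance and Bias

Fix $\eta\in(0,1]$, and let $1/h$ be the least even integer not below $n^{(1+\eta)/d}$. Divide the torus into $J=h^{-d}\asymp n^{1+\eta}$ cubic cells $C_j$ of side $h$. Let $u_j(x)\in[0,1)^d$ be the rescaled position of $x$ in $C_j$. Fix a smooth $\phi$, compactly supported in $(0,1)^d$, with $0\le\phi\le1$ and $\int\phi\ge1-\delta^2/16$. Let $\phi_j=\phi\circ u_j$ on $C_j$ and $\phi_j=0$ elsewhere.

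**Theorem 1.** Let $s\ge0$. Every estimator, compatible or not, satisfies

$$h^{-s}B(\hat G,\mathcal P)+\sup_{P\in\mathcal P}E\sum_{j=1}^J|\hat G_0\phi_j-\hat G_1\phi_j|\ge c.$$

In particular, imposing (1) for $\phi_1,\ldots,\phi_J$ forces $B(\hat G,\mathcal P)\ge cn^{-s(1+\eta)/d}$. For $s=0$, the worst-case bias does not tend to 0.

The theorem also limits approximate balance. For $0<s'<d/2$, measure imbalance by

$$I_{s'}=\sup_{P\in\mathcal P}E\sup_{v\in\mathcal C^{s'}}|\hat G_0v-\hat G_1v|.$$

The second term in Theorem 1 is at most $Ch^{-s'}I_{s'}$. Hence, if $d>2s$, any estimator with bias $O(n^{-1/2})$ has $I_{s'}\ge cn^{-s'/d-\epsilon}$ for every $\epsilon>0$. Normalized weighting already has $I_{s'}\le Cn^{-s'/d}$, by (A.4) in the Appendix. No method can improve on this balance by a power of $n$ and remain root-$n$ accurate.

### 3.2 Minimax Rate

**Theorem 2.** For $s\ge0$ and $\epsilon>0$,

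$$cn^{-\min(1/2,\,s/d+\epsilon)}\le R_n(\mathcal P)\le Cn^{-\min(1/2,\,s/d)},$$

where the upper bound is multiplied by $\log n$ if $d=2s$.

Every value of $(G_0,G_1)$ satisfies (1), and so does any average of such values. Theorems 1 and 2 therefore apply to the posterior mean under every prior, including priors that depend on $n$ and $\pi$. A prior can be tailored to a given $f$, but when $d>2s$ no prior serves all $f\in\mathcal F_s$ at the root-$n$ rate.

## 4. KNOWN COVARIATE DENSITY

Write $\sigma=\min(s,2)$, and define

$$\lambda=n^{-1/(d+2s+2\sigma)},\qquad r=\lambda n^{-1/d},\qquad N=n^2r^d=n\lambda^d,\qquad \kappa=\frac sd+\frac{\sigma}{d+2s+2\sigma}.$$

Direct calculation gives

$$\lambda^\sigma n^{-s/d}=N^{-1/2-s/d}=n^{-\kappa},\tag{2}$$

and shows that $\kappa>1/2$ if and only if $d^2<4s(s+\sigma)$.

### 4.1 Illustration

We first explain the exponent informally, taking $s=1$. About $N=n^2r^d$ treated units have an untreated neighbor within distance $r$. Merging each such pair gives a complete record $(x,y_0,y_1)$, at the cost of a bias of order $r$. A well-chosen quadrature rule on $N$ random records has error of order $N^{-1/2-1/d}$. Equating the two errors gives (2).

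The pairs occur with intensity proportional to $p^2$ rather than $p$. Correcting for this requires knowledge of $p$, which is why the device fails in Section 3. Table 1 compares the exponents.

*Table 1. Minimax Exponents*

| $s$ | $d$ | Compatibility not required | Compatible, $p$ known | Compatible, $p$ unknown |
|---|---|---|---|---|
| 0 | any | 1/2 | 0 | 0 |
| 1 | 3 | 1/2 | 10/21 | 1/3 |
| 2 | 5 | 1/2 | 1/2 | 2/5 |
| 4 | 10 | 1/2 | 27/55 | 2/5 |

### 4.2 Lower Bound

**Theorem 3.** Let $s\ge0$, and let $p$ be any density with values in $[\delta,1/\delta]$.

(a) For every $\epsilon>0$, $R_n(\mathcal P_p)\ge cn^{-\min(1/2,\,\kappa+\epsilon)}$. If $s\le2$, this also holds with $\epsilon=0$.

(b) Suppose that the common covariate marginal of $\hat G$ is the empirical distribution of the $X_i$, or the true distribution of $X$. Then $B(\hat G,\mathcal P_p)\ge cn^{-s(1+\eta)/d}$ for every $\eta\in(0,1]$.

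Part (b) covers imputation methods that keep all units with equal weights. To improve on the exponent $s/d$, an estimator must use neither the observed nor the true covariate distribution, even though the latter is known.

### 4.3 Attaining the Bound

Let $s>0$. Let $K$ be a smooth, even probability density supported in $[-1/2,1/2]^d$. Write $K_r(x)=r^{-d}K(x/r)$ and $p_r=p*K_r$. The estimator is built in three steps.

*Pairing.* Split the sample into four parts $\mathcal I_{at}$ of size $n'=\lfloor n/4\rfloor$, where $a=1,2$ and $t=0,1$. Define

$$\hat g^a_t(x,y)=\frac1{n'}\sum_{i\in\mathcal I_{at}}\frac{1\{T_i=t,Y_i=y\}}{\pi_t(X_i)}K_r(x-X_i).$$

Let $W^a$ be the measure for $(x,y_0,y_1)$ with density $\hat g^a_0(x,y_0)\hat g^a_1(x,y_1)/p_r(x)$. This density vanishes except near close pairs.

*Calibration.* Call a function additive if it has the form $F=v(x)+y_0v_0(x)+y_1v_1(x)$. For such $F$, put

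$$\Lambda^aF=\int\{vp_r+v_0\hat g^a_0(\cdot,1)+v_1\hat g^a_1(\cdot,1)\}\,dx.$$

Divide the torus into cubes $Q$ of side $H$, where $1/H=\lfloor\{N/(C_1\log^2n)\}^{1/d}\rfloor$ and $C_1$ is a large constant. Let $u$ be the rescaled position in $Q$. Let $\psi_Q$ be the vector of functions $u^\gamma,y_0u^\gamma,y_1u^\gamma$, $|\gamma|\le\ell$, set to 0 off $Q$. With $a'=3-a$, define

$$\Gamma^a_Q=W^a(\psi_Q\psi_Q^\top),\qquad S^a_Q=(W^a-\Lambda^a)\psi_Q,$$

$$d\hat W=\frac12\sum_{a=1}^2\Big\{1-\sum_Q\psi_Q^\top(\Gamma_Q^a)^{-1}S_Q^{a'}\Big\}\,dW^a.$$

Let $\hat W_t$ be the $(x,y_t)$-marginal of $\hat W$. If $s\le2$, take $\hat G_t=\hat W_t$.

*Bias Correction.* If $s>2$, let $w=(C_2\log n/n)^{1/d}$ for a large constant $C_2$, and let $\alpha=(r/w)^2$. In the Appendix we construct a kernel $L$ with integral 1 and a small negative part, such that

$$\mathcal K=(1-\alpha)K_r+\alpha L_w$$

has vanishing moments of orders $1,\ldots,\ell$. Let $\check G_t$ have density

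$$\check g_t(x,1)=\frac1n\sum_{i=1}^n\frac{1\{T_i=t,Y_i=1\}}{\pi_t(X_i)}L_w(x-X_i),\qquad \check g_t(x,0)=(p*L_w)(x)-\check g_t(x,1).$$

Take $\hat G_t=(1-\alpha)\hat W_t+\alpha\check G_t$.

If these steps fail to produce probability measures, output a fixed compatible pair instead. The estimator is compatible in every case.

**Theorem 4.** Let $s>0$, and let $p$ be known with values in $[\delta,1/\delta]$. The estimator above satisfies

$$R(\hat G,\mathcal P_p)\le C\{n^{-1/2}+n^{-\kappa}(\log n)^{2s/d}\}.$$

Thus the root-$n$ rate is attainable if $d<2\sqrt{s(s+\sigma)}$ and unattainable if $d>2\sqrt{s(s+\sigma)}$. Complete knowledge of the covariate distribution raises the critical dimension by less than 2.

## 5. SUMMARY

Tan's incompatible distributions cannot in general be made compatible without losing the root-$n$ rate. For binary outcomes on the torus, we have found the minimax exponent under compatibility for every smoothness and dimension, with the covariate density known or unknown. The lower bounds do not use periodicity and hold equally on the unit cube.

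The results concern the worst case over test functions. They place no limit on an estimator designed for one prespecified average effect. We have not determined the subpolynomial factors in the rates, or whether the root-$n$ rate is attainable exactly at the critical dimensions. An unknown but smooth covariate density also remains to be studied.

## APPENDIX: PROOFS

We use two elementary facts.

(F1) If $\psi$ is smooth and compactly supported in $(0,1)^d$, then $ch^s\sum_ja_j\,\psi\circ u_j\in\mathcal C^s$ whenever all $|a_j|\le1$. Here $c$ depends on $\psi$ but not on $h$.

(F2) All norms on the polynomials of a fixed degree in a fixed number of variables are equivalent.

### A Localization Lemma

Group the cells $C_j$ into disjoint pairs, and let $k=\lceil2/\eta\rceil$. Let $\mathcal E$ be the event that no pair of cells contains more than $k$ units. Then

$$P(\mathcal E^c)\le h^{-d}(2nh^d/\delta)^{k+1}\le Cn^{1-k\eta}\le C/n.$$

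For $\theta\in\mathbb R^{d+2}$, put $m_\theta(u)=\theta^\top(1,u,|u|^2)$. Let $\Theta$ be a ball centered at $(1/2,0,\ldots,0)$, small enough that $m_\theta\in[1/4,3/4]$ on the unit cube. Draw $\theta_{tj}$ independently and uniformly from $\Theta$, and set $m_t=m_{\theta_{tj}}\circ u_j$ on $C_j$. We write $\mathsf E$ for expectation over both this prior and the data.

For a unit in $C_j$, write $U_i=u_j(X_i)$. For $x\in C_j$, define

$$D_{tj}(x)=\prod_{i:\,T_i=t,\ X_i\in C_j}|u_j(x)-U_i|,$$

where an empty product equals 1.

**Lemma A.1.** For any estimator, any $p$, and any $b\ge h^{-s}B(\hat G,\mathcal P_p)+1/n$,

$$\mathsf E\Big[1_{\mathcal E}\sum_j\hat G_t(\phi_jD_{tj}^2)\Big]\le Cb,\qquad t=0,1.$$

*Proof.* Fix $t$, and let $\hat\nu(dx)=\hat G_t(dx\times\{1\})$. It suffices to prove the bound for $\hat\nu$. The part with $y=0$ is symmetric, because the prior is invariant under $m_t\mapsto1-m_t$.

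For $|\gamma|\le2k$, define

$$e_{j\gamma}(\theta)=\mathsf E[1_{\mathcal E}\hat\nu(\phi_ju_j^\gamma)\mid\theta_{tj}=\theta]-\int\phi_ju_j^\gamma\,m_\theta(u_j)\,p\,dx.$$

Given the prior draw, the function $f=ch^sy\sum_j\operatorname{sign}\{e_{j\gamma}(\theta_{tj})\}\phi_ju_j^\gamma$ is nonrandom, and it belongs to $\mathcal F_s$ by (F1). Average its bias over the prior. The event $\mathcal E^c$ contributes at most $ch^sP(\mathcal E^c)$, so

$$\sum_j\mathsf E|e_{j\gamma}(\theta_{tj})|\le Cb.\tag{A.1}$$

Let $A$ be the set of units in $C_j$ with treatment $t$. For $I\subset A$, let $\hat\nu^I$ be the value of $\hat\nu$ when the outcomes are replaced by 1 on $I$ and by 0 on $A\setminus I$. The law of all other data, including all $(X_i,T_i)$, does not depend on $\theta_{tj}$. Hence the first term of $e_{j\gamma}(\theta)$ equals

$$\mathsf E\Big[1_{\mathcal E}\sum_{I\subset A}P_I(\theta)\,\hat\nu^I(\phi_ju_j^\gamma)\Big],\qquad P_I(\theta)=\prod_{i\in I}m_\theta(U_i)\prod_{i\in A\setminus I}\{1-m_\theta(U_i)\}.$$

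On $\mathcal E$, $P_I$ is a polynomial of degree at most $k$. Define finite signed measures $M_{j\beta}$ on $C_j$ by the polynomial identity

$$\sum_{|\beta|\le k}\theta^\beta M_{j\beta}(dx)=\mathsf E\Big[1_{\mathcal E}\sum_IP_I(\theta)\hat\nu^I(dx)\Big]-m_\theta(u_j(x))p(x)\,dx,\qquad\theta\in\mathbb R^{d+2}.$$

The coefficients of $e_{j\gamma}$ are the numbers $M_{j\beta}(\phi_ju_j^\gamma)$. By (F2) and (A.1),

$$\sum_j|M_{j\beta}(\phi_ju_j^\gamma)|\le Cb,\qquad|\beta|\le k,\quad|\gamma|\le2k.\tag{A.2}$$

We now substitute a value of $\theta$ that depends on the point of integration. Put $\theta(u)=(|u|^2,-2u,1)/(2d)$, so that

$$m_{\theta(u)}(u')=|u-u'|^2/(2d)\in[0,1/2].$$

Each $\theta(u)^\beta$ is a polynomial in $u$ of degree at most $2k$. By (A.2),

$$\Big|\sum_j\sum_\beta M_{j\beta}\{\phi_j\,\theta(u_j)^\beta\}\Big|\le Cb.$$

The term involving $p$ vanishes, because $m_{\theta(u)}(u)=0$. What remains is

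$$\sum_j\mathsf E\Big[1_{\mathcal E}\sum_I\hat\nu^I\{\phi_jP_I(\theta(u_j))\}\Big]\le Cb.$$

Because $1-z\ge z$ on $[0,1/2]$, we have $P_I(\theta(u_j))\ge(2d)^{-k}D_{tj}^2$ on $\mathcal E$ for every $I$. The measures $\hat\nu^I$ are nonnegative, and $\hat\nu$ is one of them. The bound follows. ∎

Let $n_j$ be the number of units in $C_j$, and let $\Delta$ denote the second term in Theorem 1. If $n_j\le1$, then $D_{0j}$ or $D_{1j}$ is identically 1. The lemma therefore gives

$$\mathsf E\Big[1_{\mathcal E}\sum_j1\{n_j\le1\}\hat G_1\phi_j\Big]\le Cb+\Delta.\tag{A.3}$$

### Proof of Theorem 1

Let $b=h^{-s}B(\hat G,\mathcal P)+1/n$. Let $\mathcal J$ index the first cell of each pair. For $j\in\mathcal J$, draw $\omega_j$ independently and uniformly from $[-1/2,1/2]$. Set $p=1+\omega_j$ on $C_j$ and $p=1-\omega_j$ on its partner. Include these draws in $\mathsf E$. Inequality (A.3) holds for every draw, and hence on average. Define

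$$e_j(\omega)=\mathsf E[1_{\mathcal E}1\{n_j\ge2\}\hat G_1\phi_j\mid\omega_j=\omega]-(1+\omega)h^d\int\phi.$$

Average the bias for $f=ch^s\sum_{j\in\mathcal J}\operatorname{sign}\{e_j(\omega_j)\}\phi_j$ over the priors. Together with (A.3) and $P(\mathcal E^c)\le C/n$, this gives

$$\sum_{j\in\mathcal J}\mathsf E|e_j(\omega_j)|\le Cb+\Delta.$$

The allocation of units to pairs of cells has a law free of $\omega_j$, and it determines $\mathcal E$. Given this allocation, each unit in the pair containing $C_j$ falls in $C_j$ independently with probability $(1+\omega_j)/2$. Given also the cell of each unit, the remaining data have a law free of $\omega_j$.

The first term of $e_j$ is therefore a polynomial of degree at most $k$ that is divisible by $(1+\omega)^2$. It follows that the polynomial $e_j$ has derivative $-h^d\int\phi$ at $\omega=-1$. By (F2), $\mathsf E|e_j(\omega_j)|\ge ch^d$. Summing over the $h^{-d}/2$ indices gives $Cb+\Delta\ge c$. For large $n$, the term $1/n$ in $b$ can be dropped. ∎

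### Proof of Theorem 2

The two laws with $m_1\equiv1/2\pm1/(8\sqrt n)$ and the same $p$ and $m_0$ have bounded Kullback–Leibler divergence for the whole sample. Their values of $G_1y$ differ by $1/(4\sqrt n)$. Le Cam's two-point bound gives $R_n(\mathcal P_p)\ge cn^{-1/2}$ for every $p$. The other lower bound follows from Theorem 1 with $s\eta/d\le\epsilon$.

The upper bound is trivial for $s=0$. For $s>0$, the class $\mathcal C^s$ has sup-norm entropy at most $Cz^{-d/s}$ at radius $z$ (van der Vaart and Wellner 1996, thm. 2.7.1). Symmetrization and chaining give

$$E\sup_{f\in\mathcal F_s}|\tilde G_tf-G_tf|\le C\inf_{0<a<1}\Big\{a+n^{-1/2}\int_a^1z^{-d/(2s)}dz+n^{-1/2}\Big\}.\tag{A.4}$$

The right side has the order stated in the theorem. Choose a compatible pair that minimizes $\max_t\sup_{f\in\mathcal F_s}|\hat G_tf-\tilde G_tf|$ to within $1/n$. The choice can be made measurably from a countable dense set. The true pair is compatible, so the triangle inequality completes the proof. ∎

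### Proof of Theorem 3

Let $\mu$ be the true covariate distribution and $\hat\mu$ the common estimated marginal. Put $\Phi=\sum_j\phi_j$, so that $\mu\Phi\ge1-\delta/16$.

*Part (b).* Here $\Delta=0$. If $\hat\mu$ is the empirical distribution, then unit 1 is alone in its cell with conditional probability at least $1-nh^d/\delta$, given $X_1$. If $\hat\mu=\mu$, then $P(n_j\le1)\ge1-nh^d/\delta$ for every $j$. In both cases the left side of (A.3) is at least $1-\delta/16-o(1)$. Hence $B(\hat G,\mathcal P_p)\ge ch^s$.

*Part (a).* The bound $cn^{-1/2}$ was proved above. Let $\rho$ be any upper bound on the risk of a compatible estimator, and let $b=\rho h^{-s}+1/n$. Put $\tau^2=C_0b$, where $C_0$ is a large constant. Fix $q\in(0,d)$. We claim that

$$\tau<1\quad\Longrightarrow\quad\rho\ge c(1+n^2h^d\tau^q)^{-1/2-s/d}.\tag{A.5}$$

Assume that $\tau<1$. Call $C_j$ *active* if some $x\in C_j$ has both $D_{0j}(x)\le\tau$ and $D_{1j}(x)\le\tau$. Let $V$ be the union of the active cells.

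*Step 1: Most mass lies in $V$.* On an inactive cell, $D_{0j}^2+D_{1j}^2>\tau^2$. Compatibility and Lemma A.1 give

$$\mathsf E\sum_{j\text{ inactive}}\hat\mu\phi_j\le Cb/\tau^2+P(\mathcal E^c).$$

The risk bound for $f=ch^s\Phi$ gives $\mathsf E\hat\mu\Phi\ge1-\delta/16-Cb$. Since $0\le\Phi\le1$, for $C_0$ large enough

$$\mathsf E\hat\mu(V^c)\le\delta/16+Cb/\tau^2\le\delta/8.\tag{A.6}$$

*Step 2: Few cells are active.* Because $\tau<1$, an active cell contains units from both treatment groups. Let $x$ witness activity, let $i_0$ be the unit in the cell nearest to $x$, and let $A$ be the set of units in the cell with the opposite treatment. For $i\in A$ we have $|U_i-U_{i_0}|\le2|U_i-u_j(x)|$. Thus, if $n_j\le k$,

$$\prod_{i\in A}|U_i-U_{i_0}|\le2^k\tau.$$

Given the cell memberships and treatments, the $U_i$ are independent with densities at most $\delta^{-3}$. Because $q<d$, the conditional mean of $|U_i-u|^{-q}$ is bounded uniformly in $u$. Apply Markov's inequality to the power $-q$ of the product, and take a union bound over the at most $k$ choices of $i_0$. When $n_j\le k$, the conditional probability of activity is at most $C\tau^q1\{n_j\ge2\}$. Since $P(n_j\ge2)\le(nh^d/\delta)^2$,

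$$\mathsf E[1_{\mathcal E}\,\#\{\text{active cells}\}]\le Cn^2h^d\tau^q.\tag{A.7}$$

*Step 3: Concentrated mass gives poor quadrature.* Put $N_0=1+n^2h^d\tau^q$. Divide the torus into $M$ congruent cubes $Q$, where $M\asymp N_0$ and $M/N_0$ exceeds a large constant. Since $N_0\le1+n^{1-\eta}$, we have $M\le J$. Each cell therefore meets at most $2^d$ cubes. By (A.7), the expected number of cubes disjoint from $V$ is at least $M/2$.

Let $\phi_Q$ be $\phi$ rescaled to $Q$, so that $\mu\phi_Q\ge\delta/(2M)$. Put $e_Q=\hat\mu\phi_Q-\mu\phi_Q$. Summing over the cubes disjoint from $V$ and using (A.6), we obtain

$$\mathsf E\sum_Q|e_Q|\ge\delta/4-\delta/8=\delta/8.$$

For independent random signs $\varepsilon_Q$, the function $cM^{-s/d}\sum_Q\varepsilon_Q\phi_Q$ belongs to $\mathcal F_s$. Khintchine's inequality and the Cauchy–Schwarz inequality give

$$\rho\ge cM^{-s/d}\,\mathsf E\Big(\sum_Qe_Q^2\Big)^{1/2}\ge cM^{-s/d-1/2}.$$

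This proves (A.5).

*Step 4: Choice of scale.* If $s\le2$, take $\eta=d/(d+4s)$ and $q=d/2$. Then $h^s\asymp n^{-\kappa}$ and $n^2h^d\le N$. If $\tau\ge1$, then $\rho\ge ch^s$. If $\tau<1$, then (A.5) and (2) give $\rho\ge cn^{-\kappa}$.

If $s>2$, suppose that the risk is at most $\rho=n^{-\kappa-\epsilon}$. Take $\eta=\min(1,\epsilon d/s)$. Then $b\le C\lambda^2$, so $\tau\le C\lambda<1$. Choose $q<d$ with $(d-q)/(d+2s+4)\le\eta$. Then

$$n^2h^d\tau^q\le Cn^{1-\eta}\lambda^q\le Cn\lambda^d=CN.$$

Now (A.5) and (2) give $\rho\ge cn^{-\kappa}$, which is a contradiction for large $n$. ∎

### Proof of Theorem 4

Write $g_t(x,1)=p(x)m_t(x)$ and $g_t(x,0)=p(x)\{1-m_t(x)\}$. Both take values in $[\delta^2,1/\delta]$. Then $E\hat g_t^a=g_{t,r}:=g_t*K_r$, with convolution in $x$.

By independence of the sample parts, $W=EW^a$ has density $g_{0,r}g_{1,r}/p_r$. This density is bounded above and is at least $\delta^5$. Its $(x,y_t)$-marginal is $g_{t,r}$. Consequently $E\Lambda^aF=WF$ for additive $F$. Moreover, $\Gamma_Q=W(\psi_Q\psi_Q^\top)$ has all eigenvalues between $cH^d$ and $CH^d$. Note that $r\le H$ and $N\le n$.

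*Step 1: Variances.* For a fixed additive $F$,

$$\operatorname{var}(\Lambda^aF)\le C\|F\|_\infty^2/n,\qquad\operatorname{var}(W^aF)\le C\|F\|_\infty^2/N.\tag{A.8}$$

The first bound holds because the random terms of $\Lambda^aF$ are averages of bounded iid variables.

For the second, $W^aF$ is a two-sample U-statistic. Its kernel is bounded by $C\|F\|_\infty r^{-d}$ and vanishes unless the two covariates are within sup-norm distance $r$. The conditional means of the kernel are bounded by $C\|F\|_\infty$, and its second moment by $C\|F\|_\infty^2r^{-d}$. The variance is therefore at most $C\|F\|_\infty^2\{n^{-1}+(n^2r^d)^{-1}\}$.

*Step 2: Nonnegativity of $\hat W$.* Fix a small constant $\epsilon_0>0$. Let $\mathcal E^a$ be the event that, for all $Q$,

$$\|\Gamma_Q^a-\Gamma_Q\|\le\epsilon_0H^d,\qquad\|S_Q^a\|\le\epsilon_0H^d.$$

We show that $\mathcal E^a$ fails with probability at most $C/n$ when $C_1$ is large. Three bounds are needed, in which $\epsilon_1$ is a small constant.

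(i) Since $nr^d\le1$ and $r^{-d}\le n^2$, a binomial tail bound and a union bound over a grid show that every cube of side $r$ contains at most $C\log n$ units, except with probability $n^{-3}$. On this event, $\hat g_0^a\le Cn\log n/N$ everywhere.

(ii) Let $v(x,y)$ be bounded by 1 and vanish for $x\notin Q$. Then $\sum_y\int v\hat g_t^a\,dx$ is an average of bounded iid variables, each nonzero with probability at most $CH^d$. By Bernstein's inequality, it is within $\epsilon_1H^d$ of its mean except with probability $2\exp(-c\epsilon_1^2nH^d)$.

This bound controls $\Lambda^a\psi_Q$ and shows that $\sum_y\int_Q\hat g_0^a\,dx\le CH^d$. It also controls $E(W^aF\mid\mathcal I_{a0})-WF$ for any fixed $F$ that is bounded by 1 and vanishes for $x\notin Q$, where the conditioning is on the data in $\mathcal I_{a0}$.

(iii) Condition on the data in $\mathcal I_{a0}$, with the bounds on $\hat g_0^a$ in (i) and (ii) holding. For such $F$, $W^aF$ is an average of iid variables bounded by $Cn\log n/N$, with mean absolute value at most $CH^d$. By Bernstein's inequality, it is within $\epsilon_1H^d$ of its conditional mean except with probability $2\exp(-c\epsilon_1^2NH^d/\log n)$.

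Since $NH^d\ge C_1\log^2n$, each exceptional probability is at most $Cn^{-3}$. There are at most $n$ cubes, and a bounded number of entries in $\Gamma_Q^a$ and $S_Q^a$. A union bound proves the claim.

On $\mathcal E^1\cap\mathcal E^2$, each $\Gamma_Q^a$ is invertible and $|\psi_Q^\top(\Gamma_Q^a)^{-1}S_Q^{a'}|\le C\epsilon_0\le1$. Thus $\hat W$ is nonnegative.

*Step 3: Accuracy of $\hat W$.* Let $\Pi^a$ be least squares projection in $L^2(W^a)$ onto the span of all components of all $\psi_Q$. From the definition of $\hat W$, for additive $F$,

$$\begin{aligned}\hat WF&=\frac12\sum_a\{W^aF-(W^{a'}-\Lambda^{a'})\Pi^aF\}\\&=\frac12\sum_a\{\Lambda^aF+(W^a-\Lambda^a)(F-\Pi^{a'}F)\}.\end{aligned}\tag{A.9}$$

Taking $F=1$ shows that $\hat W$ has total mass 1.

Now take $F=f(x,y_t)$ with $f\in\mathcal F_s$. By Taylor's theorem, $F$ is within $CH^s$ in sup norm of an element of the span. On $\mathcal E^{a'}$, we have $\|(\Gamma_Q^{a'})^{-1}\|\le CH^{-d}$, and $W^{a'}$ gives mass at most $CH^d$ to each cube. Hence $\Pi^{a'}$ has bounded operator norm for the sup norm, and

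$$\|F-\Pi^{a'}F\|_\infty\le CH^s.$$

The function $F-\Pi^{a'}F$ is additive and independent of $(W^a,\Lambda^a)$. Conditionally on the data in parts $\mathcal I_{a'0}$ and $\mathcal I_{a'1}$, the last term of (A.9) therefore has mean 0. By (A.8),

$$E\big[1_{\mathcal E^1\cap\mathcal E^2}|\hat WF-WF|\big]\le C(n^{-1/2}+H^sN^{-1/2}).\tag{A.10}$$

By (2), $H^sN^{-1/2}\le Cn^{-\kappa}(\log n)^{2s/d}$.

Finally, $WF=G_t(K_r*f)$. If $s\le2$, the symmetry of $K$ gives $\|K_r*f-f\|_\infty\le Cr^s=Cn^{-\kappa}$. The exceptional events add at most $C/n$ to the risk. This completes the case $s\le2$.

*Step 4: The case $s>2$.* The moment conditions on $\mathcal K$ require, for $1\le|\gamma|\le\ell$,

$$\int u^\gamma L(u)\,du=-(1-\alpha)(r/w)^{|\gamma|-2}\int u^\gamma K(u)\,du.$$

The right side is 0 for $|\gamma|=1$. Otherwise it is at most 1 in absolute value, since $r\le w$. For a constant $M_0\ge1$, take

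$$L(u)=K(u)+M_0^{-d}(\varrho K)(u/M_0),$$

where $\varrho$ is a polynomial of degree at most $\ell$. The conditions, together with $\int L=1$, prescribe $\int\varrho K=0$ and prescribe values of $\int u^\gamma\varrho K$ of absolute value at most $2M_0^{-|\gamma|}$.

The Gram matrix of the monomials under $K$ is invertible. Thus $\varrho$ exists and has coefficients bounded by $C/M_0$. Fix $M_0$ so that $\int|L-K|\le\delta^3/2$. The kernel $L$ is bounded, Lipschitz, and compactly supported, uniformly in $n$, and

$$E\check g_t=g_t*L_w\ge\delta^2-\delta^3/(2\delta)=\delta^2/2.$$

At each $x$, Bernstein's inequality gives

$$P\{|\check g_t(x,y)-E\check g_t(x,y)|>\delta^2/4\}\le2\exp(-cnw^d).$$

The centered function has Lipschitz constant at most $Cw^{-d-1}$. For $C_2$ large, a union bound over a grid of polynomial size shows that $\check g_0$ and $\check g_1$ are nonnegative everywhere, except with probability $C/n$. They are then probability densities with common covariate marginal $p*L_w$. Also, $\operatorname{var}(\check G_tf)\le C/n$, because $\int|L|$ is bounded.

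It remains to bound the bias. We have

$$(1-\alpha)WF+\alpha E\check G_tf=\int\Big\{\int f(x+z,y)\mathcal K(z)\,dz\Big\}\,dG_t(x,y).$$

By Taylor's theorem and the vanishing moments of $\mathcal K$, this differs from $G_tf$ by at most

$$C\int|z|^s|\mathcal K(z)|\,dz\le C(r^s+\alpha w^s)\le Cr^2w^{s-2}\le Cn^{-\kappa}(\log n)^{(s-2)/d}.$$

Combining this with (A.10) and the variance bound for $\check G_tf$ completes the proof. ∎
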